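# Self-Calibration of the Generalized Likelihood Ratio for Normal Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $X_1,\ldots,X_n$ are independent real observations with $X_i|\theta_i\sim N(\theta_i,1)$, where the means are deterministic or random. Let $f_n$ be their average marginal density, $\hat f_n$ the unrestricted generalized maximum likelihood estimator (GMLE), and $\hat k_n$ its number of atoms. We prove that $\hat k_n$ measures the error of the fit. For all $n$ and $t\ge1$, with probability at least $1-e^{-t}$, the quantities $\hat k_n+t$ and $nd_H^2(\hat f_n,f_n)+t$ agree up to a universal factor, where $d_H$ is the Hellinger distance. In the same sense, the log-likelihood ratio at $f_n$ agrees with $\hat k_n$ plus an explicit correction for isolated observations. Nothing is assumed about the range or the moments of the means. Consequently, a regularized generalized likelihood ratio test (GLRT) with critical value proportional to $\hat k_n+\log(e/\alpha)$ has finite-sample level at most $\alpha$ for every null family. We also obtain a Hellinger confidence ball, valid for all mixing distributions, whose radius has the order of the actual loss. The universal constants are not evaluated numerically.

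*Key words and phrases:* Compound model, confidence ball, degrees of freedom, generalized likelihood ratio test, normal mixture, self-regularization.

## 1. Introduction

This paper concerns the calibration of likelihood ratios built from the GMLE of Robbins (1950) and Kiefer and Wolfowitz (1956). In a regular parametric model one number, the dimension, gives the order of both the log-likelihood ratio and $n$ times the squared Hellinger loss. The GMLE is computed over an infinite-dimensional family, but it is always a finite mixture. We ask whether its number of components can take the place of the dimension.

Jiang and Zhang (2016) posed the testing problem for a general null family and possibly deterministic means. They bounded the critical value of the GLRT by a multiple of $(\log n)^2$ for bounded null families, and by $n^{1/(1+p)}$ times a power of $\log n$ under a weak $p$-th moment condition. Their bound is governed by the heaviest tail in the null family. It is infinite for hypotheses such as "at most $k$ means are nonzero" or "no mean is positive". For the standard normal null, Jiang and Zhang (2019) gave the lower bound $\sqrt{\log n}$ and, under a support restriction, the upper bound $\log n$. When the means are confined to a bounded set, the statistic is tight exactly at finitely supported nulls (Zhang and Volgushev (2025); see also Azaïs, Gassiat, and Mercadier (2009)).

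The loss and the number of atoms have been studied class by class. Zhang (2009) bounded the Hellinger loss under moment conditions. The sharp sub-Gaussian rate is due to Hundrieser and Manole (2026), and in several dimensions to Wang and Li (2026). Zhang and Volgushev (2026) obtained the parametric rate at finite mixtures for the support-constrained estimator. Polyanskiy and Wu (2020) showed that the GMLE has $O(\log n)$ atoms under sub-Gaussian mixing. For the estimator constrained to a cube containing the means, Han, Shen, and Wu (2026) reduced this to $O(\log n/\log\log n)$ in one dimension, and to $O_P(1)$ at finite mixtures. They left the unrestricted estimator as a further problem.

We show that, on the real line, the number of atoms, the loss and the likelihood ratio determine one another up to universal constants, apart from an explicit correction to the last. The result is nonasymptotic and holds for every vector of means. Since the number of atoms is observed, it yields tests and confidence sets that need no tail assumption. A related principle is known in shape-restricted Gaussian regression, where Stein's identity bounds the risk by the expected dimension of the fitted face (Meyer and Woodroofe (2000)). Our bounds are two-sided and hold with exponentially high probability.

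Section 2 describes the model and the estimator. Section 3 states the main theorem and its consequences. Section 4 concludes, and Section 5 contains the proofs.

## 2. The Generalized MLE

### 2.1. The inid model

Let $(X_i,\theta_i)$, $i\le n$, be independent pairs with
$$X_i|\theta_i\sim N(\theta_i,1).\tag{2.1}$$
The laws of the $\theta_i$ are arbitrary and may be degenerate. Write $\varphi_\theta(x)=\varphi(x-\theta)$ for the $N(\theta,1)$ density, $f_G=\int\varphi_\theta\,G(d\theta)$, and $\mathscr F$ for the family of all such densities. The average marginal density is $f_n=f_{G_n}$, where $G_n$ is the average of the laws of the $\theta_i$. With $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, define
$$L_n=\int\min(nf_n,1),\qquad D_n=L_n+\inf_G\big\{|\mathrm{supp}\,G|+nd_H^2(f_G,f_n)\big\}.\tag{2.2}$$
Here $L_n\ge1$ measures the length of the region occupied by the sample. The infimum measures the number of components needed to describe $f_n$.

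### 2.2. The GMLE and the likelihood ratio

The GMLE $\hat f_n=f_{\hat G_n}$ maximizes $\prod_if(X_i)$ over $\mathscr F$. The distribution $\hat G_n$ is unique, has $\hat k_n\le n$ atoms, and satisfies
$$\sum_{i=1}^n\frac{\varphi_\theta(X_i)}{n\hat f_n(X_i)}\le1\quad\text{for all }\theta,\ \text{with equality at the atoms}\tag{2.3}$$
(Lindsay (1995)). For $f\in\mathscr F$ let
$$\Lambda_n(f)=\sum_{i=1}^n\log\frac{\hat f_n(X_i)}{f(X_i)},\qquad R_n(f)=\sum_{i=1}^n\log\Big\{1+\frac1{nf(X_i)}\Big\}.$$
The regularized log-likelihood ratio is
$$\Lambda_n^\circ(f)=\Lambda_n(f)-R_n(f)=\sum_{i=1}^n\log\frac{\hat f_n(X_i)}{f(X_i)+1/n}.$$
Some correction is necessary. If $f_n$ is very diffuse, $\Lambda_n(f_n)$ can be arbitrarily large although $\hat k_n\le n$.

## 3. The Self-Calibrated Likelihood Ratio Test

### 3.1. Main result

**Theorem 1.** *There is a universal constant $C_*$ such that, under* (2.1)*, for all $n\ge1$ and $t\ge1$, the following hold together with probability at least $1-e^{-t}$.*

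(i) *Any two of the numbers $\hat k_n+t$, $\ nd_H^2(\hat f_n,f_n)+t$ and $D_n+t$ have ratio at most $C_*$.*

(ii) *The log-likelihood ratio satisfies*
$$C_*^{-1}\{\hat k_n+R_n(f_n)\}-t\ \le\ \Lambda_n(f_n)\ \le\ R_n(f_n)+C_*(\hat k_n+t).$$

The proof has three ingredients, which are best stated for intensities. Put
$$\lambda=nf_n,\qquad\bar\lambda=\lambda+1,\qquad\hat\lambda=n\hat f_n.$$
A *mixture* is a function $g=\int\varphi_\theta\,\nu(d\theta)$ with $\nu$ a finite nonnegative measure. Its mass and atoms are those of $\nu$. Let
$$\Delta(g)=\int(\sqrt g-\sqrt\lambda)^2,\qquad \ell(g)=\sum_{i=1}^n\log\frac{g(X_i)+1}{\bar\lambda(X_i)},\qquad\hat\Delta=\Delta(\hat\lambda)=nd_H^2(\hat f_n,f_n).$$

The first ingredient is a likelihood inequality with no logarithmic factor.

**Lemma 1.** *Let $\epsilon>0$, $t\ge1$ and $m\ge L_n$. Suppose some mixture $g_*$ with at most $k$ atoms has $\Delta(g_*)\le m$. Then, with probability at least $1-e^{-t}$, all mixtures $g$ of mass $n$ with $\Delta(g)\le m$ satisfy*
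$$\ell(g)\le-\Delta(g)/18+\epsilon m+C_\epsilon\big\{\sqrt{m(k+L_n)}+t\big\},$$
*where $C_\epsilon$ depends only on $\epsilon$.*

The second says that the function in (2.3) cannot oscillate often unless the weights of the observations are changed substantially.

**Lemma 2.** *There is a universal $C$ such that, for $t\ge1$, the following holds with probability at least $1-e^{-t}$. For all $d_1,\ldots,d_n<1$, the function*
$$x\mapsto\sum_{i=1}^n\frac{1-d_i}{\bar\lambda(X_i)}\varphi(x-X_i)-1$$
*has at most $C(T+L_n+t)$ sign changes, where $T=\sum_i\min(d_i^2,|d_i|)$.*

The third says that the GMLE must follow the noise on a fixed fraction of the occupied region.

**Lemma 3.** *Let $e_i=\{1-\lambda(X_i)/\hat\lambda(X_i)\}_+$. For each $C_1\ge1$ there is $c_1>0$, depending only on $C_1$, such that with probability at least $1-Ce^{-c_1L_n}$,*
$$\hat k_n+\hat\Delta+\sum_ie_i^2\le C_1L_n\quad\text{implies}\quad\min\{\hat k_n,\hat\Delta,\Lambda_n(f_n)\}\ge c_1L_n.$$
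*Here $C$ is universal.*

### 3.2. Level, power and confidence balls

Let $\mathscr F_0\subset\mathscr F$ be any nonempty family and let $t_\alpha=\log(e/\alpha)$. We reject $H_0\colon f_n\in\mathscr F_0$ when
$$\inf_{f\in\mathscr F_0}\Lambda_n^\circ(f)>C_*(\hat k_n+t_\alpha).\tag{3.1}$$
The right side does not involve $\mathscr F_0$.

**Theorem 2.** *Assume* (2.1) *and let $\alpha,\beta\in(0,1)$. For every $n$ and $\mathscr F_0$, the test* (3.1) *has level at most $\alpha$. For a universal $C$, its power is at least $1-\beta$ whenever*
$$n\inf_{f\in\mathscr F_0}d_H^2(f,f_n)\ge C(D_n+t_\alpha+t_\beta),$$
*where $D_n$ is evaluated at the true density $f_n$.*

Part (i) of Theorem 1 immediately gives the following.

**Corollary 1.** *Let $\hat r_n^2=C_*(\hat k_n+t_\alpha)/n$. Under* (2.1)*, with probability at least $1-\alpha$,*
$$d_H^2(\hat f_n,f_n)\le\hat r_n^2\le C_*^2\{d_H^2(\hat f_n,f_n)+t_\alpha/n\}.$$

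Thus the ball of radius $\hat r_n$ about $\hat f_n$ has the stated coverage over all of $\mathscr F$, and its size adapts to the individual vector of means.

### 3.3. Examples

If $G_n$ has $k$ atoms, located anywhere, then $D_n\le Ck\sqrt{\log(en)}$. Consider the standard normal null against sparse two-component alternatives. By Theorem 3 of Jiang and Zhang (2016), $nd_H^2/(\log n)^2\to\infty$ in the detectable region of Donoho and Jin (2004). Hence (3.1) has power tending to one there.

For a fixed mixing distribution the common order can be computed.

**Corollary 2.** *Let $G_n=G$ be fixed. With probability tending to one, $\hat k_n$, $nd_H^2(\hat f_n,f_G)$ and $\Lambda_n(f_G)$ all lie in $[c_Gr_n,C_Gr_n]$, where $0<c_G<C_G<\infty$ and*

(a) *$r_n=\sqrt{\log n}$ if $G$ has finite support;*

(b) *$r_n=\log n/\log\log n$ if $G$ has compact support and a density bounded away from zero on some interval;*

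(c) *$r_n=\log n$ if $G$ is a nondegenerate normal law;*

(d) *$r_n=n^{1/(1+p)}$ if $G$ has a density of exact order $(1+|u|)^{-1-p}$, $p>0$.*

### 3.4. Location-scale mixture

Suppose $X_i|(\zeta_i,\tau_i)\sim N(\zeta_i,\tau_i^2)$ independently, with $\tau_i\ge\sigma$ for a known $\sigma>0$. As Jiang and Zhang (2016) observed, the $X_i/\sigma$ then follow (2.1). Theorems 1 and 2 therefore apply to them, with no moment condition on $\zeta_i$ or $\tau_i$.

## 4. Conclusion

The number of atoms of the GMLE acts as an observed number of degrees of freedom, up to universal factors, for every configuration of normal means. Three limitations should be noted. We have not evaluated $C_*$, so (3.1) does not yet provide a numerical critical value. The power condition is only sufficient, and it is weak at diffuse alternatives, where $D_n$ is large. Finally, the proofs use the ordering of the real line and do not cover multivariate mixtures.

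## 5. Proofs

We drop the subscript from $L_n$, $D_n$ and $\hat k_n$, and write $\Lambda,\Lambda^\circ,R$ for the values at $f_n$. The constants $C,c$ are universal, and $a\lesssim b$ means $a\le Cb$. A failure probability $Ce^{-t}$ suffices throughout, since $t$ can be replaced by $t+\log C$.

A *cell* is an interval $[j,j+1)$ with $j\in\mathbb Z$. Let
$$U=\{\lambda\ge1\},\quad\lambda(E)=\int_E\lambda,\quad N(E)=\#\{i:X_i\in E\},\quad H(E)=\sum_{X_i\in E}\frac1{\bar\lambda(X_i)}.$$

Call $w>0$ *log-semiconvex* if $\log w(x)+x^2/2$ is convex. Nonzero mixtures and positive constants have this property, and it is preserved by sums and finite-valued suprema. It implies that, at each $x$,
$$w(x+v)\ge w(x)e^{-v^2/2}\quad\text{for all }v\ge0\text{ or for all }v\le0.\tag{5.1}$$
So the supremum of a mixture $g$ on a cell is at most $C$ times its integral over that cell and its two neighbors. Also, at most $C\int\min(g,1)$ cells meet $\{g\ge1\}$. In particular, at most $CL$ cells meet $U$.

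Let $s=(\log\bar\lambda)'$ and $o_j=\int_{j-2}^{j+3}|s'|$. From $(\log\lambda)''\ge-1$ we get $s'\ge-\lambda/\bar\lambda$. Since $s(\pm\infty)=0$, it follows that $\int|s'|\le2L$. Using $\log\bar\lambda(y\pm1)\ge0$ for the second inequality, we have
$$\sum_jo_j\le10L,\qquad|s(y)|\le o_j+\log\bar\lambda(y)\quad(j-1\le y\le j+2).\tag{5.2}$$
Log-semiconvexity also gives
$$\bar\lambda(y)^{1/2}e^{s(y)(x-y)/2}\le\bar\lambda(x)^{1/2}e^{(x-y)^2/4}.\tag{5.3}$$

We use two probability inequalities. By independence,
$$E\exp\sum_ih(X_i)\le\exp\int(e^h-1)\lambda.\tag{5.4}$$
In particular, $N(E)\le2\lambda(E)+t$ with probability at least $1-e^{-t}$. Next, suppose a statistic $Z$ changes by at most $h(x)+h(x')$ when one observation moves from $x$ to $x'$, where $0\le h\le b$ and $\int h^2\lambda\le V$. Its Doob martingale has increments at most $2b$ in absolute value and total conditional variance at most $4V$. By Freedman (1975),
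$$P\{|Z-EZ|\ge z\}\le2\exp\{-c\min(z^2/V,z/b)\}.\tag{5.5}$$

We also use Descartes' rule of signs (Karlin (1968)): if the positive part of a signed measure sits on $k$ points, its convolution with a normal density vanishes identically or has at most $2k$ real zeros.

### Proof of Theorem 1

Put $z_i=\lambda(X_i)/\hat\lambda(X_i)$ and $d_i=1-\bar\lambda(X_i)/\hat\lambda(X_i)$, and define $T$ as in Lemma 2. Integrating (2.3) against $G_n$ gives $\sum z_i\le n$. Taking $\theta=X_i$ gives $\hat\lambda(X_i)\ge\varphi(0)$. Taking $\theta$ at the center of each occupied cell gives $\sum1/\hat\lambda(X_i)\lesssim L+N(U^c)$.

The statements below hold outside an event of probability $Ce^{-t}$. By (5.4), $\sum1/\hat\lambda(X_i)+H(\mathbb R)\lesssim L+t$. Hence $\sum d_i\ge-C(L+t)$ and $\sum e_i^2\lesssim T+L+t$. Since $-\log(1-d)\ge d+c\min(d^2,|d|)$,
$$cT-C(L+t)\le\Lambda^\circ\le\ell(\hat\lambda).\tag{5.6}$$
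The left side of (2.3) is analytic and tends to zero at infinity. After multiplication by $1+\eta$, with $\eta>0$ small, it crosses the level one at least $2\hat k$ times. Applying Lemma 2 and letting $\eta\downarrow0$ gives
$$\hat k\lesssim T+L+t.\tag{5.7}$$

*Upper bounds.* Let $b$ be a small constant. Call a power of two $m$ *admissible* if $t\le bm$ and some $k$-atom mixture $g_*$ has $\Delta(g_*)\le m$ and $k+L\le bm$. This property is deterministic. Apply Lemma 1 to every admissible $m$, with $\epsilon=1/144$ and with $bm$ in place of $t$. The failure probabilities add up to at most $2e^{-t}$. For small $b$ we obtain
$$\ell(g)\le-\Delta(g)/18+m/72$$
whenever $g$ has mass $n$, $\Delta(g)\le m$ and $m$ is admissible.

The least power of two above $\max\{\Delta(g),(2D+t)/b\}$ is admissible. Thus
$$\ell(g)\le-\Delta(g)/36+C(D+t)\quad\text{for all mixtures of mass }n.\tag{5.8}$$
The least power of two above $\max\{\hat\Delta,(\hat k+L+t)/b\}$ is also admissible, as $g_*=\hat\lambda$ shows. So $\ell(\hat\lambda)\le-\hat\Delta/36+C(\hat k+L+t)$. Combining these bounds with (5.6) and (5.7),
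$$\hat k+\hat\Delta+T+\sum e_i^2\lesssim D+t,\qquad D\le L+\hat k+\hat\Delta\lesssim\hat k+L+t.\tag{5.9}$$

*Lower bounds.* We claim that
$$D\lesssim\min(\hat k,\hat\Delta,\Lambda)+t.\tag{5.10}$$
Let $a$ be a small constant. We may assume $t\le a'D$, where $a'\le a$ is a constant chosen after $a$.

Suppose first that $L<aD$. For small $a$, (5.9), (5.7) and (5.6) give in turn $\hat k\ge cD$, $T\ge cD$ and $\min\{\Lambda,\ell(\hat\lambda)\}\ge\Lambda^\circ\ge cD$. If $\hat\Delta\le aD$, then $\hat\lambda$ shows that the deterministic hypothesis of Lemma 1 holds with $m=aD$ and $k=\lfloor CD\rfloor$. That lemma, with $\epsilon=1$, then gives $\ell(\hat\lambda)\le C\sqrt a\,D$. This is a contradiction for small $a$. Hence $\hat\Delta>aD$.

Suppose next that $L\ge aD$. By (5.9) the premise of Lemma 3 holds with $C_1=C/a$. Its conclusion gives (5.10), and its failure probability is at most $Ce^{-t}$ if $a'\le c_1a$.

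Part (i) follows from (5.9) and (5.10). The upper bound in (ii) follows from (5.6), (5.8) and (i). Finally, $\sum z_i\le n$ implies
$$\Lambda\ge\sum_i(z_i-1-\log z_i)\ge\tfrac12\sum_ie_i^2.\tag{5.11}$$
Since $\hat\lambda(X_i)\ge\varphi(0)$, the $i$th term of $R$ is at most $z_i-1-\log z_i+C/\bar\lambda(X_i)$. Thus $R\le\Lambda+CH(\mathbb R)$. By (5.9) and (5.10), $\hat k+R\lesssim\Lambda+t$. ∎

### Proof of Theorem 2

Under $H_0$ the left side of (3.1) is at most $\Lambda_n^\circ(f_n)$, so Theorem 1(ii) gives the level. For the power take $t=Ct_\beta$. By (5.6) and (5.8), for all $f\in\mathscr F$ simultaneously,
$$\Lambda_n^\circ(f)=\Lambda^\circ-\ell(nf)\ge nd_H^2(f,f_n)/36-C(D+t).$$
By (5.9), the right side of (3.1) is at most $C(D+t+t_\alpha)$. ∎

### A bound for a linear process

Lemma 1 rests on the next lemma. Doubling the atoms to obtain positivity is related to the use of $\prod_j(\theta-a_j)^2$ by Zhang and Volgushev (2025).

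**Lemma 4.** *Let $w\ge\bar\lambda$ be log-semiconvex, $\|h\|^2=\int h^2/w$, and $\xi(h)=\sum_i\varepsilon_ih(X_i)/w(X_i)$, with independent random signs $\varepsilon_i$. Let $g_*$ have $k$ atoms and let $\Theta$ be a union of $M$ cells. Then*
$$E\sup\xi(g-g_*)\le Cr\sqrt{k+M},$$
*where the supremum is over mixtures $g$ with mixing measure on $\Theta$ and $\|g-g_*\|\le r$.*

**Proof.** Note that $E\xi(h)^2\le\|h\|^2$. Let $a_1<\cdots<a_k$ be the atoms, $W$ the span of the functions $\varphi_{a_j}$ and $\partial_a\varphi_a|_{a=a_j}$, and $\Pi$ the orthogonal projection onto $W$. For $\theta\notin\{a_j\}$ put $h_\theta=\varphi_\theta-\Pi\varphi_\theta$ and $\psi_\theta=h_\theta/\|h_\theta\|$. We show that
$$\langle\psi_\theta,\psi_{\theta'}\rangle\ge0,\qquad\|\psi_\theta-\psi_{\theta'}\|\le\sqrt2\,|\theta-\theta'|.\tag{5.12}$$

For $x_1<\cdots<x_{2k+1}$, the determinant $\det[\varphi_{b_j}(x_l)]$ has the sign of the permutation that orders the $b_j$. This permutation is even for $b=(a_1,a_1+\eta,\ldots,a_k,a_k+\eta,\theta)$ and small $\eta>0$. Dividing by $\eta^k$ and letting $\eta\downarrow0$ shows that the determinant $A_\theta(x)$ formed from the basis of $W$ and $\varphi_\theta$ is nonnegative. By the Schur complement formula and Andréief's identity,
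$$\langle h_\theta,h_{\theta'}\rangle\det\mathrm{Gram}(W)=\int_{x_1<\cdots<x_{2k+1}}A_\theta(x)A_{\theta'}(x)\prod_l\frac{dx_l}{w(x_l)}\ge0.$$

Next let $\mathcal D=d/dx+x$, so that $\mathcal D\varphi_\theta=\theta\varphi_\theta$. The function $-\log(\varphi_{\theta'}^2/w)-x^2/2$ is convex. Hence the probability measure proportional to $\varphi_{\theta'}^2/w$ satisfies $\mathrm{Var}(p)\le E(p')^2$ for smooth $p$ (Brascamp and Lieb (1976)). With $F=p\varphi_{\theta'}$ this reads
$$\mathrm{dist}(F,\mathbb R\varphi_{\theta'})\le\|(\mathcal D-\theta')F\|.$$
The operator $\mathcal D-\theta'$ maps $W$ bijectively onto itself. Take $F=\varphi_\theta-(\theta-\theta')(\mathcal D-\theta')^{-1}\Pi\varphi_\theta$. Then $(\mathcal D-\theta')F=(\theta-\theta')h_\theta$, so
$$\mathrm{dist}(\varphi_\theta,W+\mathbb R\varphi_{\theta'})\le|\theta-\theta'|\,\|h_\theta\|.$$
Thus the sine of the angle between $\psi_\theta$ and $\psi_{\theta'}$ is at most $|\theta-\theta'|$. The angle is at most $\pi/2$, and (5.12) follows.

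Now $(I-\Pi)(g-g_*)=\int\psi_\theta\,\mu(d\theta)$ with $\mu\ge0$. Split $\Theta$ into $2M$ intervals $J$ of length $1/2$. By (5.12), $\sum_J\mu(J)^2\le2r^2$. Dyadic chaining gives
$$\Big\{E\sup_{\theta\in J}\xi(\psi_\theta)^2\Big\}^{1/2}\le1+C\sum_{l\ge0}2^{l/2}2^{-l}\le C.$$
By the Cauchy–Schwarz inequality, this component contributes at most $Cr\sqrt M$. The component in $W$ contributes at most $r\sqrt{2k}$. ∎

### Proof of Lemma 1

Fix $K\ge4$. Call a term *negligible* if, uniformly in $g$ and with probability at least $1-Ce^{-t}$, it is at most
$$Cm/\sqrt K+C_K\{\sqrt{m(k+L)}+t\}.$$
It suffices to show that $\ell(g)+\Delta(g)/18$ is negligible. Put $V=L+m/K$. From $\Delta(g)\le m$ we have
$$\int_{\{g>4\lambda\}}g\le4m,\qquad\int_{U^c}g\le8m.\tag{5.13}$$
Let $\Omega$ be the union of the cells meeting $U$ and their neighbors. It has at most $CL$ cells.

*Step 1: observations outside $\Omega$.* For a cell $j$ outside $\Omega$, let $N_j$ be its count, $\lambda_j\le1$ its $\lambda$-mass and $b_j$ the supremum of $g$ on it. Then $\sum b_j\le Cm$ by (5.1) and (5.13), and
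$$N_j\log(1+b_j)\le N_j\log(KN_j)+b_j/K.$$
The probability that these counts equal $(n_j)$ is at most $\prod_j\lambda_j^{n_j}/n_j!$. Hence $E\exp\{\frac12\sum N_j\log(eN_j)\}\le e^{CL}$. So these observations contribute a negligible amount to $\ell(g)$.

*Step 2: distant atoms.* Let $\Theta$ be the union of the cells within distance $K$ of $\Omega$. Write $g=g_1+g_2$, where $g_1$ comes from the mixing mass on $\Theta$. The mass of $g_2$ is at most $2\int_{\Omega^c}g\le16m$. Thus $\Delta(g_1)\le Cm$, and the suprema of $g_2$ on the cells of $\Omega$ add up to at most $Cm/K$.

Round these suprema up to integers. This gives a step function $b\ge g_2$ on $\Omega$ with $\int b\le CV$, and there are at most $e^{CV}$ such functions. With $\rho=\log\{(g_1+1)/\bar\lambda\}$,
$$\log\{(g+1)/\bar\lambda\}\le\max(\rho,-2)+\log(1+e^2b/\bar\lambda)\quad\text{on }\Omega.$$
By (5.4) and a union bound, the sum of the last term over $X_i\in\Omega$ is negligible.

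*Step 3: a multiplicative cover.* We group the functions $g_1$ up to constant factors. Covers of this kind were used by Hundrieser and Manole (2026) and Wang and Li (2026).

Let $v=\log(g_1/K)$ on those components of $\{g_1>K\}$ that meet $\Omega$, and $v=0$ elsewhere. These components meet at most $C\int\min(g/K,1)\le CV$ cells. Adding these cells to $\Omega$ extends each of its at most $CL$ runs of consecutive cells by some amount on each side. Hence the enlarged set has at most $e^{CV}$ possible values.

Place the runs of the enlarged set end to end. Then $v$ becomes a nonnegative function on an interval $[0,M]$, $M\le CV$, vanishing at the ends of all runs. Therefore $v+x^2/2$ is convex, with slopes in $[0,M]$. The convex functions on $[0,1]$ with values and slopes bounded by one have uniform $\delta$-entropy at most $C\delta^{-1/2}$ (Bronshtein (1976)). Rescale and take $\delta=1/(2M^2)$. This divides the functions $g_1$ into at most $e^{CV}$ classes, within each of which the functions $v$ differ by at most one. The pointwise supremum $\bar g$ of a class satisfies, for every member $g_1$,
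$$\bar g\le e\max(g_1,K)\quad\text{on }\Omega.\tag{5.14}$$

*Step 4: truncation.* Let $B=\log(4K)$ and $E_*=\{g_*>K\lambda\}$. Let $p$ equal $\rho$ clipped to $[-2,B]$ on $\Omega\setminus E_*$, and zero elsewhere. On $\Omega$,
$$\max(\rho,-2)\le p+B1_{E_*}+h,\qquad h=\log_+\frac{\bar g+1}{4K\bar\lambda}.$$
By (5.13) applied to $g_*$, $\lambda(E_*)\le4m/K$, so $BN(E_*)$ is negligible. By (5.14),
$$\int_\Omega(e^h-1)\lambda\le\int(g_1/K-\lambda)_+\le4m/K.$$
So the sum of $h$ over $X_i\in\Omega$ is negligible, by (5.4) and a union bound over the classes.

*Step 5: the mean of $\sum p(X_i)$.* Let $z=(g+1)/\bar\lambda$. We have $\max(\log z,-2)\le z-1-(\sqrt z-1)^2$. Since $\int g=\int\lambda$,
$$\int(z-1)\lambda=\int\frac{\lambda-g}{\bar\lambda}\le L-\frac12\int_{U^c}g.$$
On $U$ we have $(\sqrt z-1)^2\lambda\ge(\sqrt g-\sqrt\lambda)^2/18$. The part of $\Delta(g)$ from $U^c$ is at most $L+\int_{U^c}g$. Hence
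$$\int p\lambda\le-\Delta(g)/18+2L+2\lambda(\Omega^c\cup E_*)\le-\Delta(g)/18+CV.$$

*Step 6: the fluctuation.* Fix a class and put $w=\bar g+g_*+\bar\lambda$. This weight is log-semiconvex, and $\int(g_1-g_*)^2/w\le Cm$ throughout the class. By (5.14) and the clipping at $-2$, any two members satisfy
$$|p-\tilde p|\le CK|g_1-\tilde g_1|/w.$$
Let $Z$ be the supremum of $\sum p(X_i)-\int p\lambda$ over the class. Symmetrization, the contraction principle (Ledoux and Talagrand (1991), Theorem 4.12) and Lemma 4 give $EZ\le C_K\sqrt{m(k+L)}$.

Also $|p|\le B$ and $\int p^2\lambda\le C\Delta(g_1)\le Cm$. Talagrand's inequality for independent variables (Klein and Rio (2005)) gives
$$P\{Z>2EZ+C\sqrt{mu}+CBu\}\le e^{-u}.$$
Take $u=CV+t$ and sum over the classes. The resulting bound is negligible. ∎

### Proof of Lemma 2

Let $\zeta=\sum_i(1-d_i)\bar\lambda(X_i)^{-1}\delta_{X_i}-dy$. Let $\gamma_\tau$ be the $N(0,\tau)$ density and $u(\cdot,\tau)=\gamma_\tau*\zeta$. We must count the sign changes of $u(\cdot,1)$.

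We follow them backward under the heat flow, as in Sturm's theory (see Angenent (1988)). If many of them pass through one small box, then $\zeta$ is nearly zero there, so the $d_i$ must have canceled the local noise. A Peierls argument limits the number of such boxes. The separation into noise and fit parallels that in Han, Shen, and Wu (2026), who apply it on a single complex sphere.

Universal constants are chosen in the order $K,\epsilon,A,\sigma_0,\delta,q_0$. Of these, $K,A,q_0$ are large and the others are small. Until Step 5, $C$ and $c$ do not depend on them. We require $A\ge e^{10}$, $\sigma_0\le1/10$, and $\sigma\log(A^2/\sigma)\le1$ for $\sigma\le\sigma_0$.

*Step 1: boxes.* Let $\sigma_j$ be the largest power of $1/2$ with $\sigma_j\le\sigma_0$ and $\sigma_jo_j\le1$. Cut $[j,j+1)$ into *roots* of length $\sigma_j$. For a dyadic subinterval $Q$ of a root, write $\sigma$ for its length, $y_Q$ for its center, and $v=(y-y_Q)/\sigma$. Call $Q$ *rich* if $\sigma\bar\lambda(y_Q)\ge A$ and *poor* otherwise. Let $\mathcal T$ be the smallest family containing the rich roots and both halves of each of its rich members. It is finite and deterministic. Its poor members are called *leaves*.

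By (5.2), $\sigma|s(y)|\le2$ whenever $|y-y_Q|\le1$ and $\sigma\bar\lambda(y)\le A^2$. Integrate this bound, starting from the parent when $Q$ is a leaf, and use $\sigma\ge A^2e^{-1/\sigma}$ when $|y-y_Q|>1$. We get
$$\sigma\bar\lambda(y)\ge(A/4)e^{-2|v|}\quad\text{for }Q\in\mathcal T\text{ and all }y,\tag{5.15}$$
$$\sigma\bar\lambda(y)\le Ae^{2|v|},\quad\sigma|s(y)|\le2\quad\text{for poor }Q\text{ and }|v|\le2.\tag{5.16}$$
Rich roots lie in cells meeting $U$, and $1/\sigma_j\le2/\sigma_0+2o_j$. So the number of rich roots and the total $\lambda$-mass of the poor roots are both at most $C_{A,\sigma_0}L$.

Give the strip $\mathbb R\times(0,1]$ the coordinates $(y,\tau)$ defined by $x=y+\tau s(y)/2$. This change of variables is a homeomorphism because $s'\ge-1$. In these coordinates, the *box* of $Q\in\mathcal T$ is $\bar Q\times[\sigma^2/4,\sigma^2]$ if $Q$ is rich, and $\bar Q\times(0,\sigma^2]$ if $Q$ is a leaf. We identify $Q$ with its box, and call two boxes adjacent if they touch.

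By (5.15) and (5.16), a member of $\mathcal T$ touching a poor interval $P$ has length at least $|P|/30$. Hence adjacent boxes have comparable widths, and the adjacency graph has degree at most $C$.

Let $\mathcal S$ be the set of boxes that touch the part of the strip not covered by boxes. Such a box is a root, or it lies along a side of its root and has width at least $1/30$ of that of the neighboring root. A side inside a cell accounts for at most $C$ boxes. A side bordering another cell $j$ accounts for at most $C+\log_2(1/\sigma_j)$. Therefore $|\mathcal S|\le C_{A,\sigma_0}L$.

*Step 2: paths.* Since $u(\pm\infty,1)=-1$, it suffices to bound the number $q$ of points at which $u(\cdot,1)<0$ and which are separated by points at which $u(\cdot,1)>0$.

Take $\tau_0>0$ smaller than $\delta\sigma^2/2$ for every $Q\in\mathcal T$. The function $u$ is a bounded solution of the heat equation on $\mathbb R\times[\tau_0,1]$. By the maximum principle, every component of $\{u<0\}$ or $\{u>0\}$ in this strip reaches $\tau=\tau_0$. Join each of the chosen points to that line within its component. The positive paths separate the $q$ negative paths. The latter thus lie in distinct components, and they end in their original order.

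The $X_i$ are almost surely distinct. For small $\tau_0$, the intervals $[X_i-\sqrt{\tau_0},X_i+\sqrt{\tau_0}]$ lie in different components of $\{u(\cdot,\tau_0)>0\}$. By Descartes' rule there are no other components. As $x-y=O(\tau_0)$, an observation lies between the $y$-coordinates of the ends of any two negative paths. So at most $N(I)+1$ negative paths end above an interval $I$.

Call a box *crowded* if at least $q_0$ negative paths meet it. Let $\mathcal C$ be the union of those connected components of the set of crowded boxes that meet $\mathcal S$. If a path meets a box outside $\mathcal C$, the first such box belongs to $\mathcal S$ or is adjacent to $\mathcal C$, and so is not crowded. Every other path ends above a poor root or in a leaf of $\mathcal C$. Thus, with probability at least $1-e^{-t}$,
$$q\le Cq_0(|\mathcal S|+|\mathcal C|)+C_{A,\sigma_0}L+t+\sum_{\text{leaves }Q\in\mathcal C}N(Q).\tag{5.17}$$

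*Step 3: local noise.* For $Q\in\mathcal T$ put
$$p(y)=\{\sigma\bar\lambda(y)\}^{-1/2},\qquad\kappa(y)=\{\bar\lambda(y_Q)/\bar\lambda(y)\}^{1/2}e^{s(y_Q)(y-y_Q)/2}.$$
Then $p\le2A^{-1/2}e^{|v|}$ by (5.15), and $\kappa\le e^{v^2/16}$ by (5.3). Also $\kappa\ge1/e$ for $|v|\le2$, since $\sigma o_j\le1$. Let $\mathcal X$ be the class of $C^1$ functions $\chi(v)$ with $|\chi|+|\chi'|\le e^{-v^2/8}$. Define
$$m_Q(\chi)=\int\chi\kappa p\bar\lambda\,d\zeta,\qquad Y_Q(\chi)=\sum_i(\chi\kappa p)(X_i)-\int\chi\kappa p\bar\lambda\,dy,$$
$$B_Q=\sup_{\mathcal X}|Y_Q|,\qquad H_Q=\sum_ie^{-v_i^2/16}p(X_i)^2,\qquad F_Q=\sum_i|d_i|e^{-v_i^2/16}p(X_i),$$
where $v_i$ is the value of $v$ at $X_i$. On $\mathcal X$ we have $|m_Q-Y_Q|\le F_Q$.

Clearly $EH_Q\le C$. If $I$ is the interval between $0$ and $v$, a variance bound gives $E|Y_Q(1_I)|\le(|v|^{1/2}+|v|)e^{v^2/16}$. Integration by parts then gives $EB_Q\le C$. An observation at $y$ affects $B_Q+H_Q$ by at most $Cp(y)e^{-4|v|}$.

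Two sums are needed. For all $y$, all $z>0$ and all $\mathcal B\subset\mathcal T$,
$$\sum_{Q\in\mathcal T:\,p(y)\le z}p(y)e^{-4|v|}\le C\min(z,1),\qquad\int\Big(\sum_{Q\in\mathcal B}pe^{-4|v|}\Big)^2\lambda\le C|\mathcal B|.\tag{5.18}$$
For the first, $p(y)$ depends on $Q$ only through $\sigma$, and $e^{-2|v|}\le p^{-2}$. So each scale contributes at most $C\min(p,1/p)$, and the values of $p$ form a geometric sequence. For the second, the cross term of $Q$ and $Q'$ with $\sigma'\le\sigma$ is at most $(\sigma'/\sigma)^{1/2}e^{-|y_Q-y_{Q'}|/\sigma}$. Its sum over $Q$ is bounded.

Fix nonzero $\chi_\pm\in\mathcal X$ supported on the middle tenths of $[0,1/2]$ and $[-1/2,0]$. Call the corresponding half of $Q$ *flat* if $|Y_Q(\chi_\pm)|\le2\epsilon$. We claim that, for $A\ge C/\epsilon^2$,
$$P\{r\text{ given disjoint halves are all flat}\}\le(C\epsilon)^r.\tag{5.19}$$

Let $Y\in\mathbb R^r$ collect the $r$ statistics, and let $h_l$ be the corresponding functions $\chi_\pm\kappa p$. They have disjoint supports, $|h_l|\le\epsilon$ and $\int h_l^2\lambda\ge c$. Each $X_i$ falls in the union of the supports with probability at most $(1+\int|\varphi'|)/10<1/2$. For $|\omega|_\infty\le1/\epsilon$, the function $h=\sum\omega_lh_l$ therefore satisfies $|h|\le1$ and
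$$\sum_i\mathrm{Var}\,h(X_i)\ge\tfrac12\int h^2\lambda\ge c|\omega|^2.$$
It follows that $|Ee^{i\omega\cdot Y}|\le e^{-c|\omega|^2}$. Majorizing the indicator of a cube by a product of Fejér kernels gives
$$P\{|Y|_\infty\le2\epsilon\}\le(2\epsilon)^r\int_{|\omega|_\infty\le1/\epsilon}|Ee^{i\omega\cdot Y}|\,d\omega,$$
which proves (5.19).

A *candidate* is a set of boxes each of whose connected components meets $\mathcal S$. For $M\ge|\mathcal S|+t$ there are at most $C^M$ candidates of size at most $M$. Indeed, exploring one from $\mathcal S$ takes at most $|\mathcal S|+CM$ membership queries. Consider the following statements about such a candidate $\mathcal B$:

(I) $\sum_{Q\in\mathcal B}(B_Q+H_Q)\le KM/4$;

(II) the members of $\mathcal B$ do not have $\lceil M/4\rceil$ pairwise disjoint flat halves.

By (5.5) and (5.18), (I) fails with probability at most $2e^{-cKM}$ for large $K$. By (5.19), (II) fails with probability at most $4^M(C\epsilon)^{M/4}$. Choose $K$ large and $\epsilon$ small. Then, with probability at least $1-e^{-t}$, both hold for all integers $M\ge|\mathcal S|+t$ and all candidates of size at most $M$. This event does not involve the $d_i$.

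*Step 4: crowded boxes.* Call $Q$ *tame* if $B_Q+H_Q\le K$ and $F_Q\le\epsilon$. In that case $|m_Q|\le K+1$ on $\mathcal X$. We show that both halves of a tame crowded box are flat.

First, every negative path meeting the box meets
$$\{|v|\le2,\ \delta\sigma^2\le\tau\le\sigma^2\}.\tag{5.20}$$
This is clear if $Q$ is rich. If $Q$ is a leaf, fix a nonzero $\chi\in\mathcal X$ with $\chi\ge0$ and support in $[1,2]$. By (5.15), for large $A$,
$$\sum_i(1-d_i)(\chi\kappa p)(X_i)\ge c\sqrt A-K-1\ge1.$$
By (5.16), at most $CAH_Q$ observations have $|v_i|\le2$. So some $X_i$ with $v_i\in[1,2]$ has $\zeta$-mass at least $c\sigma/(A^2K)$. On the segment $\{y=X_i,\ \tau\le\delta\sigma^2\}$ we have $\gamma_\tau(x-X_i)\ge c/(\sigma\sqrt\delta)$, again by (5.16). For small $\delta$, therefore, $u>0$ on this segment. There is a similar segment with $v\in[-2,-1]$. A negative path can enter the region between the two segments only from above. This proves the assertion.

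Put $\tilde u(\xi,\vartheta)=m_Q\{\gamma_\vartheta(\xi-\cdot)\}$. Since $\kappa p\bar\lambda$ is a constant multiple of $e^{s(y_Q)y/2}$, completing the square shows that $u(x,\tau)$ has the sign of $\tilde u(\xi,\vartheta)$ at
$$\xi=\{x-y_Q-\tau s(y_Q)/2\}/\sigma,\qquad\vartheta=\tau/\sigma^2.$$
The set (5.20) is mapped into $[-3,3]\times[\delta,1]$. Fix an ellipse $\Gamma\subset\{\delta/2\le\vartheta\le2\}$ with this rectangle in its interior. At least $q_0$ negative paths cross $\Gamma$, and they lie in distinct components. So $\tilde u$ has at least $q_0$ zeros on $\Gamma$.

For large $q_0$ this forces $|m_Q(\chi_\pm)|\le\epsilon$. Otherwise there would be a sequence of such functionals $m_l$, bounded by $K+1$ on $\mathcal X$, with $\max_\pm|m_l(\chi_\pm)|>\epsilon$ and with at least $l$ zeros of $\tilde u_l$ on $\Gamma$. The $\tilde u_l$ are holomorphic and uniformly bounded on a complex neighborhood of the filled ellipse, so a subsequence converges there. By Hurwitz's theorem in the angular variable, the limit vanishes on $\Gamma$. By the maximum principle for the heat equation, it vanishes inside $\Gamma$.

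Differentiating in $\xi$ at $(0,1)$ now gives $m_l(P\varphi)\to0$ for every polynomial $P$. By Bernstein's weighted approximation theorem, for any $\eta>0$ we can choose $P$ with $P(0)=0$ and $|P'-(\chi_\pm/\varphi)'|\le\eta e^{v^2/4}$. Then $P\varphi-\chi_\pm\in C\eta\mathcal X$. Hence $m_l(\chi_\pm)\to0$, a contradiction. Thus $|Y_Q(\chi_\pm)|\le\epsilon+F_Q\le2\epsilon$.

*Step 5: the count.* Let $\eta=\epsilon/(2K)$. The terms of $F_Q$ with $|d_i|\le\eta p(X_i)$ add up to at most $\eta H_Q$. By (5.18), the remaining terms, summed over all $Q\in\mathcal T$, add up to at most
$$C\sum_i|d_i|\min(|d_i|/\eta,1)\le CT/\eta.$$
Hence, for a universal $C_2$, at most $C_2T$ boxes have $H_Q\le K$ and $F_Q>\epsilon$.

Suppose $M=|\mathcal C|\ge\max(|\mathcal S|+t,4C_2T)$. By (I), at least $M/2$ members of $\mathcal C$ are tame. Order these by inclusion. In a finite forest, fewer than half of the nodes have two or more children. So at least $M/4$ tame members have a half that contains no tame member. These halves are pairwise disjoint, and they are flat by Step 4. This contradicts (II).

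Therefore $|\mathcal C|\lesssim T+L+t$. Each leaf has $N(Q)\le CAH_Q$, so (I) bounds the last sum in (5.17) by $C(T+L+t)$. Hence $q\lesssim T+L+t$. ∎

### Proof of Lemma 3

Each of the finitely many exceptional events below has probability at most $2e^{-c_1L}$, by (5.5). In particular, we may assume $H(\mathbb R)\le2L$.

*Step 1.* We show that
$$S:=\sum_ie_i\bar\lambda(X_i)^{-1/2}\ge cL.\tag{5.21}$$
If $\lambda(\{\lambda<1/10\})\ge L/2$, then at least $L/4$ observations fall in this set. Each has $e_i\ge1/2$, since $\hat\lambda(X_i)\ge\varphi(0)$, and (5.21) follows.

Otherwise $\{\lambda\ge1/10\}$ has length at least $L/2$. Consider the components $(a,b)$ of $\{\lambda>1/20\}$ that meet it. Each has length at least one, by (5.1). With $s_0=(\log\lambda)'$ we have $s_0(a)\ge0\ge s_0(b)$ and $s_0'\ge-1$. So $\int_a^b|s_0'|\le2(b-a)$. Thus there are at least $L/8$ disjoint unit intervals $I$ on which $\lambda>1/20$ and $\int_I|s_0'|\le8$.

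For such an $I$, with center $y$, let $\theta=y+s_0(y)/2-20\,\mathrm{sgn}\,s_0(y)$, where $\mathrm{sgn}\,0=1$. Let $h$ be the multiple of $\varphi_\theta/\lambda$ with $h(y)\sqrt{\lambda(y)}=1$. Differentiating logarithms shows that
$$h\sqrt\lambda\le e^{20|x-y|-(x-y)^2/4}\ \text{ on }\mathbb R,\qquad h\sqrt\lambda\ge c,\quad h\le K_0,\quad|(\log h)'|\ge11\ \text{ on }I,$$
with $K_0$ universal. For $K\ge2K_0$ put
$$h_I=\min(h,Ke^{-|x-y|}),\qquad Y_I=\sum_ih_I(X_i)-\int h_I\lambda.$$
Then $\int(h-h_I)\lambda\le K^{-1}\int h^2\lambda e^{|x-y|}\le C/K$. By (2.3), $\sum(1-e_i)h(X_i)\le\int h\lambda$. Consequently
$$(Y_I)_+\le\sum_ie_ih_I(X_i)+C/K.\tag{5.22}$$

We claim that $E(Y_I)_+\ge c$, with $c$ independent of $K$. Let $h^\circ=\min(h_I,K_0)$, which equals $h$ on $I$. The values of $h$ on the two outer quarters $I_1<I_2$ of $I$ differ by a factor exceeding four. So any constant differs from $h$ by at least $h/2$ throughout one of them. Conditioning on the $\theta_i$, we get
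$$\sum_i\mathrm{Var}\,h^\circ(X_i)\ge cn\int\min_{l=1,2}\Big(\int_{I_l}\frac{\varphi_u}{\lambda}\Big)G_n(du)\ge c\int_{I_1}(\pi_x\wedge\pi_{x+3/4})(\mathbb R)\,dx,$$
where $\pi_x(du)=\varphi_u(x)G_n(du)/f_n(x)$ is the posterior law. With $x'=x+3/4$, the two Kullback–Leibler divergences between $\pi_x$ and $\pi_{x'}$ add up to
$$(x'-x)\{x'+s_0(x')-x-s_0(x)\}\le7.$$
By the Bretagnolle–Huber inequality, $(\pi_x\wedge\pi_{x'})(\mathbb R)\ge e^{-7}/2$. Hence the variance sum is at least $c$.

Let $(X_i')$ be an independent copy of the sample, and $W=\sum\{h^\circ(X_i)-h^\circ(X_i')\}^2$. This is a sum of bounded independent terms with $EW\ge c$. Symmetrization and the inequalities of Khintchine and Paley–Zygmund give $2E(Y_I)_+=E|Y_I|\ge cE\sqrt W\ge c$, as claimed.

Now fix $K$ so that the term $C/K$ in (5.22) is less than a quarter of this lower bound for $E(Y_I)_+$. We have $\sum_Ih_I\le C\min(K,\lambda^{-1/2})\le C\bar\lambda^{-1/2}$. Apply (5.5) to $\sum_I(Y_I)_+$ and sum (5.22) over $I$. This gives (5.21).

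By (5.11) and the Cauchy–Schwarz inequality, $\Lambda\ge S^2/\{2H(\mathbb R)\}\ge cL$.

*Step 2: the overfitted set.* Assume the premise of the lemma from now on. Let $E=\{\hat\lambda-\lambda\ge\delta\bar\lambda^{1/2}\}$. If $e_i>0$, then $\hat\lambda(X_i)\ge\bar\lambda(X_i)/4$. So $e_i\le4\delta\bar\lambda(X_i)^{-1/2}$ for $X_i\notin E$, and
$$S\le8\delta L+\{C_1LH(E)\}^{1/2}.$$
Fix a small $\delta\le1$. By (5.21),
$$H(E)\ge4\eta L\tag{5.23}$$
for some $\eta>0$ depending only on $C_1$.

Let $H_j$ be the $H$-mass of the $j$th cell. Then $\sum EH_j^2\le2L$, so $E\sum(H_j-8/\eta)_+\le\eta L/4$. By (5.5) we may assume that this sum is at most $\eta L/2$. With $\eta'=\eta^2/16$, it follows that
$$\text{any }\eta'L\text{ or fewer cells have total }H\text{-mass at most }\eta L.\tag{5.24}$$

We note two further facts. First, $\hat\lambda-\lambda\ge a\bar\lambda^{1/2}$ implies $(\hat\lambda^{1/2}-\lambda^{1/2})^2\ge\min(a,a^2)/6$. Second, by (5.3), the one-atom mixture
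$$M_y(x)=\bar\lambda(y)^{1/2}\exp\{s(y)(x-y)/2-(x-y)^2/2\}$$
satisfies $M_y(x)\le\bar\lambda(x)^{1/2}e^{-(x-y)^2/4}$, with equality at $x=y$.

*Step 3: the number of atoms.* By (5.23) and (5.24), $E$ meets more than $\eta'L$ cells. Let $A=12C_1/\eta'$. Since $\hat\Delta\le C_1L$, at most $\eta'L/2$ cells lie entirely in $\{\hat\lambda-\lambda>A\bar\lambda^{1/2}\}$. Every other cell meeting $E$ contains a point where
$$\delta\le(\hat\lambda-\lambda)/\bar\lambda^{1/2}\le A.$$
Choose an integer $b$ with $4A\sum_{j\ge1}e^{-j^2b^2/4}<\delta$. Select such points $y_1<\cdots<y_q$, at least $b$ apart, with $q\ge\eta'L/(2b+2)$. The function
$$\hat\lambda-\lambda-2A\sum_{l\text{ odd}}M_{y_l}$$
is negative at $y_l$ for odd $l$ and positive for even $l$. By Descartes' rule, $q\le2\hat k+1\le3\hat k$. Hence $\hat k\ge c_1L$.

*Step 4: the loss.* Suppose $\hat\Delta<c_1L$. We contradict (5.23) for small $c_1$. Choose an integer $r\ge16C_1/\eta$, then a large $A'\ge1$, and then $c_1$. Call cell $j$ *regular* if $o_j\le10/\eta'$. By (5.2) and (5.24), the irregular cells have $H$-mass at most $\eta L$.

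Suppose a regular cell contains a point $x\in E$ with $\lambda(x)\le A'$. By (5.1) and (5.2), $\hat\lambda-\lambda\ge\delta/2$ and $\lambda\le A'+1$ on an interval adjoining $x$, whose length depends only on $\delta,\eta,A'$. For small $c_1$ there are therefore at most $\eta'L$ such cells. They have $H$-mass at most $\eta L$.

It remains to treat $E\cap\{\lambda>A'\}$ within the union $\Omega'$ of the regular cells meeting $U$. Let $M$ be the sum of the $M_j$ over the left endpoints $j$ of these cells. Then $M<4\bar\lambda^{1/2}$ everywhere, and $M\ge c_\eta\bar\lambda^{1/2}$ on $\Omega'$. The set $P=\{\hat\lambda-\lambda>\delta M/4\}$ contains $E$. It has at most $2\hat k$ boundary points, by Descartes' rule, and $P\cap\Omega'$ has length at most $C_\eta\hat\Delta$.

Cut the cells of $\Omega'$ into pieces of length $1/r$. For small $c_1$, the pieces meeting $P$ have total length at most $C_\eta\hat\Delta+4\hat k/r\le\eta L/2$. For each piece $J$, the variable $H(J\cap\{\lambda>A'\})$ has mean at most $1/r$ and variance at most $1/(rA')$. The absolute deviations of these variables from their means have expected sum at most $CL\sqrt{r/A'}$. For large $A'$ we may assume, by (5.5), that this sum is at most $\eta L/2$.

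So the remaining part of $E$ has $H$-mass at most $\eta L$. In total $H(E)\le3\eta L$, contrary to (5.23). ∎

### Proof of Corollary 2

In cases (a)–(c), $L\asymp\sqrt{\log n}$. In case (d), $f_G(x)\asymp(1+|x|)^{-1-p}$ and $L\asymp r_n$. In all cases the mean and variance of $R$ are $O\{\int\min(1,\lambda^\gamma)\}=O(r_n)$ for $\gamma<1$ close to one. By Chebyshev's inequality and Theorem 1 with $t=\sqrt{r_n}$, it suffices to show that $D\asymp r_n$. This is clear in case (a). The remaining bounds follow the approximation methods of Ma, Wu, and Yang (2025).

For a law on an interval of half-length $b$, Gauss quadrature with $k\ge eb^2$ nodes matches $2k-1$ moments. By the Hermite expansion, it changes the mixture density in $L^1$ by at most
$$\Big(\sum_{j\ge2k}4b^{2j}/j!\Big)^{1/2}\le3\{eb^2/(2k)\}^k.$$
Since $d_H^2$ is at most the $L^1$ distance, this gives $D=O(r_n)$ in (b). It gives the same in (c) after truncation at a multiple of $\sqrt{\log n}$.

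In (d), let $\mu_j=nG([j,j+1))$. Use $O(\log(2\mu_j))$ nodes in each cell with $\mu_j\ge1$, and move the remaining mass to one point. This gives $D\lesssim L+\sum_j\log(1+\mu_j)=O(r_n)$.

Lower bounds are needed only in (b) and (c). Let $G'$ have atoms $a_1,\ldots,a_k$, and put
$$q(\theta)=\prod_j\sin^2\{(\theta-a_j)/(2\sqrt k)\}.$$
Its frequencies are at most $\sqrt k$, and its Fourier coefficients have absolute sum at most one. So $q=\varphi*Q$ with $|Q|\le e^{k/2}$, and
$$2d_H(f_G,f_{G'})\ge\|f_G-f_{G'}\|_1\ge e^{-k/2}\int q\,dG.$$
Apply Jensen's inequality to $q=e^{\log q}$, on the given interval in (b) and on $[0,2\pi\sqrt k]$ in (c). The integral is at least $e^{-C_Gk\log(2k)}$ and $e^{-C_Gk}$, respectively. Substitution in (2.2) gives $D\ge c_Gr_n$. ∎

## References

Angenent, S. (1988). The zero set of a solution of a parabolic equation. *J. Reine Angew. Math.* **390**, 79-96.

Azaïs, J.-M., Gassiat, E. and Mercadier, C. (2009). The likelihood ratio test for general mixture models with or without structural parameter. *ESAIM Probab. Statist.* **13**, 301-327.

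Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22**, 366-389.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* **17**, 393-398.

Donoho, D. L. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32**, 962-994.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3**, 100-118.

Han, Y., Shen, Y. and Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

Hundrieser, S. and Manole, T. (2026). Preprint; results cited as reported in Wang and Li (2026).

Jiang, W. and Zhang, C.-H. (2016). Generalized likelihood ratio test for normal mixtures. *Statist. Sinica* **26**, 955-978.

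Jiang, W. and Zhang, C.-H. (2019). Rate of divergence of the nonparametric likelihood ratio test for Gaussian mixtures. *Bernoulli* **25**, 3400-3420.

Karlin, S. (1968). *Total Positivity*. Stanford University Press, Stanford.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27**, 887-906.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33**, 1060-1077.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Lindsay, B. G. (1995). *Mixture Models: Theory, Geometry, and Applications*. IMS, Hayward, CA.

Ma, Y., Wu, Y. and Yang, P. (2025). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* **28**, 1083-1104.

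Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Robbins, H. (1950). A generalization of the method of maximum likelihood: Estimating a mixing distribution (abstract). *Ann. Math. Statist.* **21**, 314-315.

Wang, X. and Li, Z. (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.

Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica* **19**, 1297-1318.

Zhang, Y. and Volgushev, S. (2025). On a surprising behavior of the likelihood ratio test in non-parametric mixture models. arXiv:2509.05610.

Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
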